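\documentclass[parskip=half]{scrartcl}

\usepackage{amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sn}[1]{\lvert #1\rvert_{\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hbF}{\widehat{\boldsymbol{F}}}
\newcommand{\hbu}{\widehat{\boldsymbol{u}}}
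\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}

\title{Rates and Sharp Conditions for Functional Estimation of the Marginal Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The functional EMUS estimator of Papaspiliopoulos, Stumpf-F\'etizon and Weare recovers a marginal likelihood on its whole domain from posterior samples drawn at $L$ hyperparameter values. With a bounded number of samples per value, it is known to be uniformly consistent for regular grids on an interval, under eighth-moment and Lipschitz conditions. We prove uniform consistency for arbitrary grids in any dimension $d$ under a first-moment condition. This condition is necessary and sufficient for almost sure convergence along all nested designs. When the samples are redrawn for each grid, two moments suffice and fewer do not. For H\"older continuous models we obtain the rate $L^{-1/2}$ and a functional central limit theorem. We also prove finite-sample bounds that do not involve the spectral gap of the Gibbs sampler. If the model is localized at scale $1/K$, the uniform relative error is of order $K^d\sqrt{\log (2K)/L}$ with one sample per grid point, although the gap can be exponentially small in $K$. For this estimator the exponent $d$ cannot be lowered.
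\par\medskip\noindent
\textbf{Keywords:} umbrella sampling, normalizing constants, random determinants, functional central limit theorem, metastability
\par\medskip\noindent
\textbf{MSC2020 subject classifications:} Primary 65C05; Secondary 60F17, 62F15
\end{abstract}

\section{Introduction}

This article concerns the accuracy with which an entire marginal likelihood surface can be estimated from posterior samples drawn at finitely many hyperparameter values. We study the functional estimator of \citet{psw}, henceforth PSW, and ask when it is consistent and how fast it converges. Our rates come from a finite-sample bound for the stationary vector of a random stochastic matrix, which remains informative when every row of the matrix is estimated from a single draw.

Consider a model for data $y$ with a high-dimensional parameter $\theta$ and a hyperparameter $\lambda$ in a compact set $\Lambda\subset\R^d$, and write
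\begin{equation*}
  q_\lambda(\theta)=p(y|\theta,\lambda)\,p(\theta|\lambda)\,p(\lambda),\qquad
  z(\lambda)=\int q_\lambda(\theta)\dd\theta,\qquad
  \pi_\lambda=q_\lambda/z(\lambda).
\end{equation*}
Since the prior $p(\lambda)$ is known, estimating $z$ amounts to estimating the marginal likelihood. The eigenvector method for umbrella sampling (EMUS) of \citet{emus} uses samples from $\pi_{\lambda_1},\dots,\pi_{\lambda_L}$ to estimate $z$ at these $L$ points, up to a constant. PSW extend this estimate to all of $\Lambda$. Their main result, Theorem~5 there, treats the dense-grid regime, in which $L\to\infty$ while the number of draws per point stays fixed. It gives uniform convergence, almost surely and in mean, for the regular grid on $\Lambda=[0,1]$, under eighth-moment conditions on both the supremum and the Lipschitz constant of $\lambda\mapsto q_\lambda(\theta)$. Their Theorem~4 gives a mean-square rate on the grid. They point out that the rates implied by their argument deteriorate with the spectral gap of the Gibbs sampler, even where the method itself works well, and they leave a full analysis of rates open.

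Other existing theory needs many draws from each distribution. Central limit theorems with $L$ fixed are due to \citet{gvw} for the Vardi estimator and to \citet{emus} and \citet{dinner} for EMUS. The last paper shows that the asymptotic variance can be moderate when the gap is tiny. \citet{doss} prove uniform consistency and a functional central limit theorem for a different estimator of the marginal likelihood surface, based on one long Markov chain. There are two recent finite-sample results. \citet{lsw} bound the relative error of a variant of EMUS from whose matrix the weak overlaps have been removed; their Corollary~3.4 requires at least of order $L^3$ draws per grid point. \citet[Theorem~13]{micaletto} treats the Vardi estimator and requires at least of order $L^2$ draws in total. Neither covers the dense-grid regime.

We improve the theorem of PSW in three ways. First, Theorem~\ref{thm:cons} removes the restrictions on the dimension and the grid, as well as the Lipschitz conditions. It replaces eight moments by one for convergence in probability, and for almost sure convergence along nested designs, and by two for the full conclusion of PSW. Both almost sure statements are sharp. Second, Theorem~\ref{thm:clt} gives the uniform rate $L^{-1/2}$ and a Gaussian limit process, under assumptions still weaker than those of PSW. Third, Theorem~\ref{thm:gapfree} addresses the question they left open. It bounds the uniform relative error of the unmodified estimator in terms of local properties of the model only, and Proposition~\ref{prop:lower} shows that the bound is attained up to logarithms in every dimension. Both rate results follow from Theorem~\ref{thm:finite}, which compares the estimator with its linearization at every sample size.

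\section{Eigenvector methods}
\label{sec:emus}

Section~\ref{ssec:est} recalls the estimator, Section~\ref{ssec:gibbs} expresses its error through the Gibbs sampler, and Section~\ref{ssec:error} proves the finite-sample bound.

As in PSW, $q_\lambda(\theta)$ is positive, integrable in $\theta$ and continuous in $\lambda$. Positivity makes irreducibility automatic. We write $q^+(\theta)$ and $q^-(\theta)$ for the maximum and minimum of $q_\lambda(\theta)$ over $\lambda$. Unless stated otherwise we assume
\begin{equation*}
  (SupInt)\qquad \int q^+(\theta)\dd\theta<\infty .
\end{equation*}
Then $z$ is continuous, with extreme values $0<z^-\le z^+<\infty$. For a function $g$ on $\Lambda$, $\sn{g}$ is its supremum norm, $\osc g=\sup g-\inf g$, and $\omega_\delta(g)$ is its modulus of continuity. For a random variable, $\|X\|_r=(\E|X|^r)^{1/r}$. The positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

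\subsection{The functional estimator}
\label{ssec:est}

A \emph{design} is a deterministic list of sites $\lambda_1,\dots,\lambda_L\in\Lambda$, with repetitions allowed, and of sample sizes $N_\ell\ge1$. We assume throughout:
\begin{quote}
(IndSample) Each draw $\theta_\ell^{(n)}$, $n\le N_\ell$, has marginal law $\pi_{\lambda_\ell}$, and the $L$ blocks of draws are independent.
\end{quote}
Dependence within a block is unrestricted, so a block may be a stationary Markov chain. Let $\hpi_\ell$ be the empirical law of block $\ell$. When $N_\ell=1$ we call the single draw $\theta_\ell$. Define
\begin{equation*}
  \mu=\frac1L\sum_{\ell=1}^L\delta_{\lambda_\ell},\qquad
  S(\theta)=\int q_x(\theta)\,\mu(\mathrm dx),\qquad
  k(\theta,\lambda)=\frac{q_\lambda(\theta)}{S(\theta)},\qquad
  \hf_\ell(\lambda)=\frac{\hpi_\ell(k(\cdot,\lambda))}{L}.
\end{equation*}
The matrix $\hbF_{\ell j}=\hf_\ell(\lambda_j)$ is stochastic and positive. Let $\hbu$ be its stationary vector, normalized to sum to $L$. The estimator of PSW, its target and their ratio are
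\begin{equation}
  \label{eq:est}
  \hu(\lambda)=\sum_{\ell=1}^L\hbu_\ell\,\hf_\ell(\lambda),\qquad
  u(\lambda)=\frac{z(\lambda)}{\mu(z)},\qquad \rho=\frac{\hu}{u}.
\end{equation}
Note that $\hu(\lambda_\ell)=\hbu_\ell$. Since $z^-/z^+\le u\le z^+/z^-$ for every design, convergence of $\sn{\hu-u}$ and of $\sn{\rho-1}$ to zero are equivalent. We add a subscript $L$ to these objects when several designs are compared.

\begin{remark}
\label{rem:repeat}
If there are $n$ independent draws at each grid point, listing each point $n$ times with one draw changes neither $\mu$ nor $\hu$. In that case $L$ may be read as the total number of draws. The limit $L\to\infty$ therefore covers fixed grids, dense grids and all regimes in between.
\end{remark}

\subsection{The Gibbs sampler and the error equation}
\label{ssec:gibbs}

Let $\nu(\mathrm dx)=u(x)\mu(\mathrm dx)$ and $\pi_\nu=\int\pi_x\,\nu(\mathrm dx)=S/\mu(z)$. For bounded $g$ put $\bar g(\theta)=\int g(x)k(\theta,x)\mu(\mathrm dx)$. The griddy Gibbs sampler, started at any $\lambda\in\Lambda$, has transition operator
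\begin{equation}
  \label{eq:P}
  Pg(\lambda)=\int\bar g\,\pi_\lambda\dd\theta=\int\kappa(\lambda,x)g(x)\,\nu(\mathrm dx),\qquad
  \kappa(\lambda,x)=\int\frac{\pi_\lambda\pi_x}{\pi_\nu}\dd\theta .
\end{equation}
It is reversible with respect to $\nu$. The number $\gamma=\int\min_\lambda\pi_\lambda(\theta)\dd\theta$ is positive and does not depend on the design, and $\osc Pg\le(1-\gamma)\osc g$. Hence $Zg=\sum_{n\ge0}\{P^ng-\nu(g)\}$ is well defined and satisfies
\begin{equation}
  \label{eq:Z}
  (I-P)Zg=Z(I-P)g=g-\nu(g),\qquad \nu(Zg)=0,\qquad \sn{Zg}\le 2\sn{g}/\gamma .
\end{equation}
These definitions make sense for any probability measure $\mu$ on $\Lambda$. Now set
\begin{equation*}
  Y_\ell(\lambda)=\frac{u(\lambda_\ell)\hf_\ell(\lambda)}{u(\lambda)}
  =\frac{z(\lambda_\ell)}{L}\,\hpi_\ell\Big(\frac{\pi_\lambda}{S}\Big),\qquad
  \hP g=\sum_{\ell}g(\lambda_\ell)Y_\ell,\qquad
  \xi_\ell=Z(Y_\ell-\E Y_\ell).
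\end{equation*}
Then $\E\hP g=Pg$, and $\nu(Y_\ell)=u(\lambda_\ell)/L$ is not random. By \eqref{eq:est}, $\rho=\hP\rho$ and $\nu(\rho)=1$. Applying $Z$ to $(I-P)\rho=(\hP-P)\rho$ gives
\begin{equation}
  \label{eq:error}
  \rho-1=Z(\hP-P)\rho=\sum_{\ell=1}^L\rho(\lambda_\ell)\,\xi_\ell .
\end{equation}
This is the usual perturbation identity for stationary vectors, written for relative errors and extended off the grid. The $\xi_\ell$ are independent centred random elements of $C(\Lambda)$. Their sum $\Xi=\sum_\ell\xi_\ell$ is the linearization of $\rho-1$, and $\sigma^2(\lambda)=\Var\Xi(\lambda)$ is the relative variance predicted by the delta method.

\subsection{Finite-sample error analysis}
\label{ssec:error}

With one draw per site, the operator on the right of \eqref{eq:error} does not become small in norm as $L$ grows. We therefore solve the equation by Cramer's rule and use the independence of the $\xi_\ell$ inside the determinants. Expanding a random determinant into orthogonal minors is a device of \citet{basak} and \citet{bcg}. Bounding the minors by Hadamard's inequality goes back to Fredholm, and we decouple by random selection as in \citet{bt}.

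\begin{theorem}
\label{thm:finite}
Fix $r\ge2$ and a nonempty set $\Lambda^e\subset\Lambda$, and write $|g|_e=\sup_{\Lambda^e}|g|$. Let $b_1,\dots,b_L$ be numbers such that
\begin{equation}
  \label{eq:type}
  \Big\|\,\Big|\sum_\ell c_\ell\xi_\ell\Big|_e\Big\|_r^2\le\sum_\ell c_\ell^2b_\ell^2
  \qquad\text{for all }(c_1,\dots,c_L)\in\R^L,
\end{equation}
and put
\begin{equation*}
  \beta^2=\sum_\ell b_\ell^2,\qquad \tau^2=(r-1)\sum_\ell\max_j\|\xi_\ell(\lambda_j)\|_r^2 .
\end{equation*}
Then, for all $t>0$,
\begin{equation}
  \label{eq:tail}
  \P(|\rho-1|_e>t)\le(4\tau)^r+(5\beta/t)^r .
\end{equation}
If $\tau\le1/4$, there is an event $\Omega$ with $\P(\Omega^c)\le(3\tau)^r$ such that
\begin{equation}
  \label{eq:remainder}
  \big\|\,|\rho-1|_e\ind_\Omega\big\|_r\le5\beta,\qquad
  \big\|\,|\rho-1-\Xi|_e\ind_\Omega\big\|_{r/2}\le14\,\tau\beta .
\end{equation}
\end{theorem}

\begin{proof}
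The bound \eqref{eq:tail} is trivial if $\tau>1/4$ and otherwise follows from the second assertion. So let $\tau\le1/4$, and put $s_\ell=\max_j\|\xi_\ell(\lambda_j)\|_r$.

The matrix $\bM_{j\ell}=\xi_\ell(\lambda_j)$ has independent centred columns. By \eqref{eq:error}, $\bI-\bM$ maps the vector $(\rho(\lambda_j))_j$ to the vector of ones. Let $D=\det(\bI-\bM)$, and let $D_j$ be the same determinant with column $j$ replaced by ones. Cramer's identity $D\rho(\lambda_j)=D_j$ holds whether or not $D$ vanishes, so
\begin{equation}
  \label{eq:cramer}
  D(\rho-1)=\Xi+R,\qquad R=\sum_j(D_j-1)\xi_j .
\end{equation}
By multilinearity in the columns,
\begin{equation*}
  D=1+\sum_{J\ne\emptyset}D_J,\qquad D_j=1+\sum_{J\ne\emptyset,\ j\notin J}D_{j,J},
\end{equation*}
where $J$ ranges over subsets of $\{1,\dots,L\}$. Here $D_J$ is the principal minor of $-\bM$ on $J$, and $D_{j,J}$ is its principal minor on $J\cup\{j\}$ after column $j$ has been replaced by ones. Both depend only on $(\xi_\ell)_{\ell\in J}$ and are linear in each of these variables, so Lemma~\ref{lem:rio} [Appendix] applies to their linear combinations. For $|J|=n$, Hadamard's inequality gives
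\begin{equation*}
  D_J^2\le\prod_{\ell\in J}\sum_{i\in J}\xi_\ell(\lambda_i)^2,\qquad
  D_{j,J}^2\le(n+1)\prod_{\ell\in J}\sum_{i\in J\cup\{j\}}\xi_\ell(\lambda_i)^2 .
\end{equation*}
The factors are independent, so $\|D_J\|_r^2\le n^n\prod_Js_\ell^2$ and $\|D_{j,J}\|_r^2\le(n+1)^{n+1}\prod_Js_\ell^2$. Since $\sum_{|J|=n}\prod_Js_\ell^2\le(\sum_\ell s_\ell^2)^n/n!$, we obtain
\begin{equation}
  \label{eq:minors}
  \begin{aligned}
  (r-1)^n\sum_{|J|=n}\|D_J\|_r^2&\le\frac{n^n}{n!}\,\tau^{2n}\le\tau^2(e\tau^2)^{n-1},\\
  (r-1)^n\sum_{|J|=n,\ j\notin J}\|D_{j,J}\|_r^2&\le\frac{(n+1)^{n+1}}{n!}\,\tau^{2n}\le(4\tau^2)^n .
  \end{aligned}
\end{equation}
The last step in each line follows by induction from $(1+1/n)^n\le e$ and $(1+1/n)^{n+1}\le4$. By Lemma~\ref{lem:rio}, $\|D-1\|_r^2\le\tau^2/(1-e\tau^2)\le5\tau^2/4$. Hence $\Omega=\{|D-1|\le1/2\}$ satisfies $\P(\Omega^c)\le(3\tau)^r$.

To bound $R$, define for each $I\subset\{1,\dots,L\}$
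\begin{equation*}
  R^I=\sum_{j\in I}c_j^I\xi_j,\qquad c_j^I=\sum_{\emptyset\ne J\subset I^c}2^{|J|+1}D_{j,J}.
\end{equation*}
Given $j\notin J$, a fraction $2^{-|J|-1}$ of the sets $I$ contain $j$ and avoid $J$. Thus $R=2^{-L}\sum_IR^I$. The coefficients $c^I_j$ are independent of $(\xi_\ell)_{\ell\in I}$. Applying \eqref{eq:type} conditionally on them, then the triangle inequality in $L^{r/2}$, and then Lemma~\ref{lem:rio},
\begin{equation*}
  \big\|\,|R^I|_e\big\|_r^2\le\sum_{j\in I}b_j^2\|c_j^I\|_r^2
  \le\sum_{j\in I}b_j^2\sum_{\emptyset\ne J\subset I^c}4^{|J|+1}(r-1)^{|J|}\|D_{j,J}\|_r^2 .
\end{equation*}
We average over $I$ and use convexity and \eqref{eq:minors} to get
\begin{equation*}
  \big\|\,|R|_e\big\|_r^2\le\beta^2\sum_{n\ge1}2^{n+1}(4\tau^2)^n
  =\frac{16\tau^2\beta^2}{1-8\tau^2}\le32\,\tau^2\beta^2 .
\end{equation*}
Also $\|\,|\Xi|_e\|_r\le\beta$. On $\Omega$, \eqref{eq:cramer} gives
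\begin{equation*}
  |\rho-1|_e\le2|\Xi|_e+2|R|_e,\qquad |\rho-1-\Xi|_e\le2|R|_e+2|D-1|\,|\Xi|_e .
\end{equation*}
Now \eqref{eq:remainder} follows, by Cauchy--Schwarz for the last product, because $2+2\sqrt2<5$ and $2\sqrt{32}+\sqrt5<14$.
\end{proof}

For $r=2$ and $\Lambda^e=\{\lambda\}$ we can take $\beta=\sigma(\lambda)$, so that for every design
\begin{equation*}
  \P(|\rho(\lambda)-1|>t)\le16\tau^2+25\sigma^2(\lambda)/t^2 .
\end{equation*}
Both terms involve only variances of the summands in the linearization. There is no further dependence on $L$, on the dimension or on the spectral gap.

\section{Consistency theory}
\label{sec:theory}

We first find conditions for uniform consistency, then obtain the rate and the limit law, and finally remove the spectral gap from the constants. In Sections~\ref{ssec:cons} and~\ref{ssec:clt}, constants may depend on the model and on the integrals assumed finite, but not on $L$.

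\subsection{Consistency on arbitrary grids}
\label{ssec:cons}

A \emph{sequence of designs} contains one design for each $L$ in an infinite set of integers. Nothing is assumed about the joint law of the samples for different $L$. For such a sequence we consider the condition
\begin{equation*}
  (Dom2)\qquad\int\sup_L\frac{q^+(\theta)^2}{S_L(\theta)}\dd\theta<\infty .
\end{equation*}
The sequence is \emph{nested} if there are sites $\lambda_1,\lambda_2,\dots$ and independent draws $\theta_\ell\sim\pi_{\lambda_\ell}$ such that $\hu_L$ is computed from the first $L$ of them.

\begin{theorem}
\label{thm:cons}
Assume (SupInt).
\begin{enumerate}
\item[(a)] For each $t>0$, the supremum of $\P(\sn{\hu-u}>t)$ over all designs with $L$ sites tends to $0$ as $L\to\infty$.
\item[(b)] Along every nested sequence, $\sn{\hu_L-u_L}\to0$ almost surely. If (SupInt) fails, so does this statement.
\item[(c)] Along every sequence that satisfies (Dom2), $\sn{\hu_L-u_L}\to0$ almost surely and in mean.
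\end{enumerate}
\end{theorem}

By Example~\ref{ex:two} [Appendix], almost sure convergence in (c) can fail, even on regular grids in $[0,1]$, for a model with $\int\sup_L(q^+)^s/S_L^{s-1}\dd\theta<\infty$ for all $1\le s<2$. The threshold is the one found by \citet{hsu} and \citet{erdos} for complete convergence of sample means. The first step of the proof is a compactness argument of the kind used for Nystr\"om methods \citep{anselone}. Like PSW, we use the eigenvector equation to gain regularity.

\begin{proof}
\emph{Reduction to scalar sums.} Fix $0<t<1$. For $\delta>0$, choose points $x_1,\dots,x_m\in\Lambda$ and a continuous partition of unity $\chi_1,\dots,\chi_m$ with $\chi_i$ supported within distance $\delta$ of $x_i$. The operator $\Pi g=\sum_ig(x_i)\chi_i$ is a contraction, and $\sn{g-\Pi g}\le\omega_\delta(g)$. Consider the $m^2+2$ sums
\begin{equation}
  \label{eq:sums}
  M=\sum_\ell\sn{Y_\ell},\qquad W=\sum_\ell\omega_\delta(Y_\ell),\qquad
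  \hP\chi_i(x_j)=\sum_\ell\chi_i(\lambda_\ell)Y_\ell(x_j).
\end{equation}
For every design, $\E M\le\int\sup_\lambda\pi_\lambda\dd\theta<\infty$ and $\E W\le\int\omega_\delta(\lambda\mapsto\pi_\lambda(\theta))\dd\theta$. The latter integral tends to $0$ with $\delta$, by dominated convergence.

Let $\Delta=\hP-P$. Then $\sn{\Delta g}\le(M+1)\sn g$ and $\omega_\delta(\Delta g)\le(W+\E W)\sn g$. Moreover $\omega_\delta(\rho)\le W\sn\rho$, because $\rho=\hP\rho$. Writing $\Delta\rho=\Delta(\rho-\Pi\rho)+(I-\Pi)\Delta\Pi\rho+\Pi\Delta\Pi\rho$, we find
\begin{equation*}
  \sn{\Delta\rho}\le\Big\{(M+2)W+\E W+\sum_{i,j}|\Delta\chi_i(x_j)|\Big\}\sn\rho .
\end{equation*}
Let $\mathcal G$ be the event that every sum in \eqref{eq:sums} is within $\eta$ of its mean. We choose first $\delta$ and then $\eta$, independently of the design, so that the braces are at most $\gamma t/4$ on $\mathcal G$. On this event \eqref{eq:Z} and \eqref{eq:error} give $\sn{\rho-1}\le t\sn\rho/2$, and hence $\sn{\rho-1}\le t$.

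It remains to control $\mathcal G$. Put $G=q^+/S$ and $G_\ell=\hpi_\ell(G)$. Each sum in \eqref{eq:sums} has the form $L^{-1}\sum_\ell X_\ell$, where $X_\ell$ is a function of block $\ell$ and $0\le X_\ell\le C_0G_\ell$ with $C_0=z^+/z^-$. For convex $\Phi\ge0$, Jensen's inequality and $L^{-1}\sum_\ell\pi_{\lambda_\ell}\le S/z^-$ give
\begin{equation}
  \label{eq:convex}
  \frac1L\sum_\ell\E\,\Phi(G_\ell)\le\frac1{z^-}\int\Phi(G)\,S\dd\theta .
\end{equation}

\emph{Part (a).} Let $\Theta_T=\{q^+>Tq^-\}$ and $\varepsilon_T=\int_{\Theta_T}q^+\dd\theta$, so that $\varepsilon_T\to0$ as $T\to\infty$. Since $S\ge q^-$, \eqref{eq:convex} with $\Phi(x)=(x-T)_+$ bounds the mean of $L^{-1}\sum_\ell(X_\ell-C_0T)_+$ by $C\varepsilon_T$. The variance of $L^{-1}\sum_\ell\min(X_\ell,C_0T)$ is at most $C_0^2T^2/L$. Thus $\P(\mathcal G^c)\le C(\varepsilon_T+T^2/L)$ for every design and every $T$.

\emph{Part (b).} Split each $X_\ell$ according to whether $\theta_\ell\in\Theta_T$. The terms $X_\ell\ind\{\theta_\ell\notin\Theta_T\}$ are bounded by $C_0T$. By Hoeffding's inequality and Borel--Cantelli, their centred average tends to $0$ almost surely. The average of the other terms has mean at most $C\varepsilon_T$ and is bounded by $C_0U_L$, where
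\begin{equation*}
  U_L=\sum_{\ell\le L}\frac{q^+(\theta_\ell)\ind\{\theta_\ell\in\Theta_T\}}{L\,S_L(\theta_\ell)} .
\end{equation*}
Lemma~\ref{lem:max} [Appendix] gives $\P(\sup_LU_L>s)\le C\varepsilon_T/s$. Letting $T\to\infty$ shows that $L^{-1}\sum_\ell(X_\ell-\E X_\ell)\to0$ almost surely. So $\mathcal G$ almost surely holds for all large $L$.

For the converse, let all sites equal one point $x$. Then $u$ does not depend on $L$, and $\hu_L(\lambda)=L^{-1}\sum_\ell q_\lambda(\theta_\ell)/q_x(\theta_\ell)$. If these continuous functions converge uniformly, then
\begin{equation*}
  \frac{q^+(\theta_L)}{L\,q_x(\theta_L)}=\sn{\hu_L-(1-1/L)\hu_{L-1}}\to0 .
\end{equation*}
By the second Borel--Cantelli lemma this holds almost surely only if $q^+/q_x$ is $\pi_x$-integrable, which is (SupInt).

\emph{Part (c).} Let $G^*=\sup_Lq^+/S_L$, so that $\int q^+G^*\dd\theta<\infty$. By \eqref{eq:convex}, $\sum_\ell\E X_\ell^2\le CL$, and Chebyshev's inequality gives $\P(\mathcal G^c)\le C/L$. Again by \eqref{eq:convex}, for every $T$,
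\begin{equation*}
  \E\max_\ell G_\ell^2\le T^2+\sum_\ell\E(G_\ell^2-T^2)_+\le T^2+CL\int_{G^*>T}q^+G^*\dd\theta ,
\end{equation*}
so $\E\max_\ell G_\ell^2=o(L)$. By \eqref{eq:est}, $\hu$ is a convex combination of the functions $L\hf_\ell$, whence $\sn\hu\le\max_\ell G_\ell$. Cauchy--Schwarz now gives $\E[\sn\hu\ind_{\mathcal G^c}]\to0$. As $t$ is arbitrary, this proves convergence in mean.

For almost sure convergence we show that $\P(\mathcal G^c)$ is summable in $L$. The inequality of \citet{fuk} states that independent centred variables $\zeta_\ell$ with total variance at most $v$ satisfy
\begin{equation*}
  \P\Big(\Big|\sum_\ell\zeta_\ell\Big|\ge x\Big)\le\sum_\ell\P(|\zeta_\ell|>y)+2\Big(\frac{ev}{xy}\Big)^{x/y},\qquad x,y>0 .
\end{equation*}
Take $\zeta_\ell=X_\ell-\E X_\ell$ and $x=2y=\eta L$. The second term is $O(L^{-2})$. Since $\E X_\ell\le C\sqrt L$, for large $L$ the event $|\zeta_\ell|>y$ forces $G_\ell>2aL$, where $a=\eta/(4C_0)$. By \eqref{eq:convex},
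\begin{equation*}
  \sum_\ell\P(G_\ell>2aL)\le\frac1{aL}\sum_\ell\E(G_\ell-aL)_+\le C\int q^+\ind\{G^*>aL\}\dd\theta .
\end{equation*}
The sum of the right side over $L$ is at most $C\int q^+G^*\dd\theta<\infty$.
\end{proof}

By Remark~\ref{rem:repeat}, parts (b) and (c) contain the fixed-grid theorem of PSW for independent draws. They also show that the same condition (SupInt), which PSW verify for a class of Gaussian process models, is enough when the grid is refined.

\subsection{Rate of convergence and central limit theorem}
\label{ssec:clt}

For $0<\alpha\le1$ and $K\ge1$ define
\begin{equation*}
  |g|_{\alpha,K}=\sn g+\sup_{\lambda\ne\lambda'}\frac{|g(\lambda)-g(\lambda')|}{(K|\lambda-\lambda'|)^\alpha},
\end{equation*}
and abbreviate $|g|_\alpha=|g|_{\alpha,1}$. With $H(\theta)=|\lambda\mapsto q_\lambda(\theta)|_\alpha$, we strengthen (Dom2) to
\begin{equation*}
  (Hol2)\qquad\int\sup_L\frac{H(\theta)^2}{S_L(\theta)}\dd\theta<\infty\quad\text{for some }\alpha\in(0,1].
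\end{equation*}

\begin{theorem}
\label{thm:clt}
Along a sequence of designs that satisfies (Hol2),
\begin{equation*}
  \P(\sn{\rho_L-1}>t)\le\frac{C}{Lt^2}\quad(0<t\le1),\qquad \sn{\rho_L-1-\Xi_L}=O_{\P}(1/L).
\end{equation*}
Suppose also that all $N_\ell=1$ and that $\mu_L$ converges weakly to a measure $\mu_\infty$, with associated $S_\infty$ and $Z_\infty$. Then
\begin{equation*}
  \sqrt L\,(\hu_L/u_L-1)\to Z_\infty\mathbb G\qquad\text{in distribution in }C(\Lambda),
\end{equation*}
where $\mathbb G$ is a centred continuous Gaussian process with covariance
\begin{equation}
  \label{eq:cov}
  \E[\mathbb G(\lambda)\mathbb G(\lambda')]
  =\int z(x)^2\,\Cov_{\pi_x}\Big(\frac{\pi_\lambda}{S_\infty},\frac{\pi_{\lambda'}}{S_\infty}\Big)\,\mu_\infty(\mathrm dx).
\end{equation}
\end{theorem}

\begin{proof}
As $H\ge S_L$, (Hol2) implies $\int H\dd\theta<\infty$. Hence $z$ is H\"older continuous and $|\lambda\mapsto\pi_\lambda(\theta)|_\alpha\le CH(\theta)$. By \eqref{eq:P}, $|Pg|_\alpha\le C\sn g$. When $\nu(g)=0$ we have $Zg=g+PZg$, so \eqref{eq:Z} gives $|Zg|_\alpha\le C|g|_\alpha$. Arguing as for \eqref{eq:convex},
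\begin{equation}
  \label{eq:holder}
  \sum_\ell\E|\xi_\ell|_\alpha^2\le C\sum_\ell\E|Y_\ell|_\alpha^2\le\frac CL\int\frac{H^2}{S_L}\dd\theta\le\frac CL .
\end{equation}
By Lemma~\ref{lem:chain} [Appendix], \eqref{eq:type} holds with $r=2$, $\Lambda^e=\Lambda$ and $b_\ell^2=C\E|\xi_\ell|_\alpha^2$. So $\tau^2+\beta^2\le C/L$, and the first two claims follow from Theorem~\ref{thm:finite}.

We have $\sqrt L\,\Xi_L=Z_L\mathbb G_L$ with $\mathbb G_L=\sqrt L\sum_\ell(Y_\ell-\E Y_\ell)$. By \eqref{eq:holder} and Lemma~\ref{lem:chain}, $\mathbb G_L$ is tight in $C(\Lambda)$. Its covariance is
\begin{equation*}
  \int\frac{\pi_\lambda\pi_{\lambda'}}{S_L^2}\Big\{\int z(x)q_x\,\mu_L(\mathrm dx)\Big\}\dd\theta
  -\int a_L(x,\lambda)a_L(x,\lambda')\,\mu_L(\mathrm dx),\qquad
  a_L(x,\lambda)=\int\frac{q_x\pi_\lambda}{S_L}\dd\theta .
\end{equation*}
Both $S_L$ and the braces converge for every $\theta$, and the first integrand is at most $Cq^+G^*$, with $G^*$ as in the proof of Theorem~\ref{thm:cons}. Dominated convergence also gives $\int(q^+)^2|S_L^{-1}-S_\infty^{-1}|\dd\theta\to0$, so the continuous functions $a_L$ converge uniformly. The covariance therefore converges to \eqref{eq:cov}. Lindeberg's condition holds because $L\sn{Y_\ell}\le C_0G_\ell$ and
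\begin{equation*}
  \sup_L\frac1L\sum_\ell\E[G_\ell^2\ind\{G_\ell>T\}]\le C\int_{G^*>T}q^+G^*\dd\theta\to0\qquad(T\to\infty).
\end{equation*}
Hence $\mathbb G_L\to\mathbb G$ in distribution.

Finally, fix $g\in C(\Lambda)$. The functions $\bar g_L$ are bounded by $\sn g$ and converge pointwise to $\bar g_\infty$, so $\sn{P_Lg-P_\infty g}\le C\int q^+|\bar g_L-\bar g_\infty|\dd\theta\to0$. Also $\nu_L(g)\to\nu_\infty(g)$. The series defining $Z_Lg$ thus converges term by term, and its terms decay geometrically uniformly in $L$. Together with \eqref{eq:Z}, this shows that $Z_Lg_L\to Z_\infty g$ whenever $g_L\to g$ in $C(\Lambda)$. The extended continuous mapping theorem completes the proof.
\end{proof}

Lemma~\ref{lem:psw} [Appendix] shows that the hypotheses of the dense-grid theorem of PSW imply (Hol2), and hence (Dom2), and that in their setting $u_L$ is within $O(1/L)$ of the marginal density $z/\int z$. Theorem~\ref{thm:cons}(c) therefore contains their theorem, and Theorem~\ref{thm:clt} sharpens it with no further assumption on the model.

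\subsection{Rates without the spectral gap}
\label{ssec:gapfree}

The constant in Theorem~\ref{thm:clt} depends on the global mixing of $P$ through $\gamma$. We now replace this by local conditions at a length scale $1/K$.

Let $\Lambda=[0,1]^d$, let $q_\lambda(\theta)$ be continuously differentiable in $\lambda$, and fix $K\ge1$, $A\ge1$ and $r\ge2$. Partition $\Lambda$ into $m^d$ cubes of side $1/m$, called \emph{cells}, where $m=\lceil4\sqrt dK\rceil$. Two cells are \emph{neighbours} if their closures meet; any two of their points are then within distance $1/(2K)$. Put
\begin{equation*}
  \Gamma_\lambda(\theta)=K^{-d}\sup_{x\in\Lambda}e^{3K|x-\lambda|}\big\{k(\theta,x)+K^{-1}|\nabla_xk(\theta,x)|\big\}.
\end{equation*}
We assume that, for every cell $B$ and every $\lambda\in\Lambda$,
\begin{gather*}
  (Fill)\quad A^{-1}\le m^d\mu(B)\le A,\qquad\qquad
  (Score)\quad\int|\nabla_\lambda\log q_\lambda|\,\pi_\lambda\dd\theta\le K,\\
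  (Local)\quad\int\Gamma_\lambda^r\,\pi_\lambda\dd\theta\le A^r .
\end{gather*}
Condition (Local) says that a draw from $\pi_\lambda$ locates the hyperparameter to within a distance of order $1/K$. This is the case of strong dependence between $\theta$ and $\lambda$. The conditions also allow $\log z$ to have many modes, separated by barriers of height of order $K$.

\begin{theorem}
\label{thm:gapfree}
Assume (Fill), (Score) and (Local). There is a constant $C$, depending only on $d$, $A$ and $r$, such that for all $0<t\le1$,
\begin{equation*}
  \P\Big(\sup_{\lambda\in\Lambda}\Big|\frac{\hu(\lambda)}{u(\lambda)}-1\Big|>t\Big)
  \le\bigg(\frac{CK^d\sqrt{\log(2K)}}{t\sqrt L}\bigg)^{r}.
\end{equation*}
For the error at any single $\lambda$, the same bound holds without the logarithm.
\end{theorem}

The proof bounds $Z$ on localized functions, where it is far smaller than its operator norm. Step~2 is the classical bound on the potential of a charge carried by a small set \citep[see][]{nummelin}. It plays the part that the entrywise sensitivity bounds of \citet{tvw} play on a fixed grid.

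\begin{proof}
Here all constants depend only on $d$, $A$ and $r$. By (Score) and Tonelli's theorem, $\int|q_\lambda-q_{\lambda'}|\dd\theta$ is at most $K|\lambda-\lambda'|$ times the maximum of $z$ on the segment from $\lambda$ to $\lambda'$. Also $\int|\pi_\lambda-\pi_{\lambda'}|\dd\theta\le2\int|q_\lambda-q_{\lambda'}|\dd\theta/z(\lambda)$. Subdividing the segment and using the continuity of $z$, we obtain
\begin{equation}
  \label{eq:lip}
  |\log u(\lambda)-\log u(\lambda')|\le K|\lambda-\lambda'|,\qquad
  \int|\pi_\lambda-\pi_{\lambda'}|\dd\theta\le2K|\lambda-\lambda'| .
\end{equation}
Together with (Fill), this gives, for $\lambda$ in a cell $B$ or in one of its neighbours,
\begin{equation}
  \label{eq:mass}
  \nu(B)\asymp K^{-d}u(\lambda),\qquad \int e^{-K|x-\lambda|}\mu(\mathrm dx)\le CK^{-d}.
\end{equation}

\emph{Step 1: local minorization.} Fix $\lambda$, and let $w(\theta)=\int e^{-2K|x-\lambda|}k(\theta,x)\mu(\mathrm dx)$. As $k(\theta,x)\mu(\mathrm dx)$ is a probability measure, Jensen's inequality and \eqref{eq:mass} give
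\begin{equation*}
  1/w(\theta)\le\int e^{2K|x-\lambda|}k(\theta,x)\mu(\mathrm dx)\le C\,\Gamma_\lambda(\theta).
\end{equation*}
So $w\ge c$ on the set $E=\{\Gamma_\lambda\le2A\}$. By \eqref{eq:lip} and \eqref{eq:mass},
\begin{equation*}
  \pi_\nu(E)\le C\int w\,\pi_\nu\dd\theta=C\int e^{-2K|x-\lambda|}\nu(\mathrm dx)\le CK^{-d}u(\lambda).
\end{equation*}
By (Local), $\pi_\lambda(E^c)\le1/4$. If $|x-\lambda|\le1/(2K)$, then $\int\min(\pi_\lambda,\pi_x)\dd\theta\ge1/2$ by \eqref{eq:lip}. Cauchy--Schwarz now gives
\begin{equation*}
  \frac1{16}\le\Big(\int_E\sqrt{\pi_\lambda\pi_x}\dd\theta\Big)^2\le\kappa(\lambda,x)\,\pi_\nu(E),
\end{equation*}
so $\kappa(\lambda,x)\ge cK^d/u(\lambda)$. By \eqref{eq:P} and \eqref{eq:mass}, there is a constant $\epsilon>0$ such that
\begin{equation}
  \label{eq:minor}
  P(\lambda,\cdot)\ge\epsilon\,\nu(\cdot\,|B)\qquad\text{whenever $\lambda$ lies in $B$ or in a neighbour of $B$.}
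\end{equation}

\emph{Step 2: functions supported on two cells.} Let $B$ and $B'$ be equal or neighbouring cells. Let $g$ be bounded, vanish outside $U=B\cup B'$, and satisfy $\nu(g)=0$. We claim that
\begin{equation}
  \label{eq:small}
  \sn{Zg}\le2\sn g/\epsilon .
\end{equation}
Put $v=Zg$, so that $v=g+Pv$. Outside $U$, $v$ is an average of its values at all the sites, with positive weights. If its maximum over the sites is attained outside $U$, then $v$ is constant on the sites, one of which lies in $U$. In all cases, therefore, $\sup v=\sup_Uv$. On $U$, \eqref{eq:minor} gives $v\le\sn g+\epsilon\,\nu(v|B)+(1-\epsilon)\sup v$. Hence $\sup v-\nu(v|B)\le\sn g/\epsilon$. The same holds for $-v$, so $\osc v\le2\sn g/\epsilon$. Since $\nu(v)=0$, \eqref{eq:small} follows.

\emph{Step 3: exponentially localized functions.} We claim that for bounded $g$ with $\nu(g)=0$, and any $\lambda\in\Lambda$,
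\begin{equation}
  \label{eq:localZ}
  \sn{Zg}\le C\sup_xe^{2K|x-\lambda|}|g(x)| .
\end{equation}
Let $B_0$ be the cell containing $\lambda$. With $g_B=g\ind_B$ and $e_B=\ind_B/\nu(B)$,
\begin{equation}
  \label{eq:decomp}
  g=\sum_B\{g_B-\nu(g_B)e_B\}+\sum_B\nu(g_B)(e_B-e_{B_0}).
\end{equation}
Let $\delta_B$ be the distance from $\lambda$ to the centre of $B$. The segment between these points passes through a chain of at most $C(1+K\delta_B)$ successively neighbouring cells. By \eqref{eq:lip} and \eqref{eq:mass}, each has $\nu$-mass at least $ce^{-K\delta_B}\nu(B)$. Telescoping along the chain and applying \eqref{eq:small} to each step,
\begin{equation*}
  \sn{Z(e_B-e_{B_0})}\le C(1+K\delta_B)e^{K\delta_B}/\nu(B).
\end{equation*}
We apply \eqref{eq:small} also to each term of the first sum in \eqref{eq:decomp}, and use $|\nu(g_B)|\le\sn{g_B}\nu(B)$. This gives $\sn{Zg}\le C\sum_B(1+K\delta_B)e^{K\delta_B}\sn{g_B}$. Since $\sum_B(1+K\delta_B)e^{-K\delta_B}\le C$, \eqref{eq:localZ} follows.

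\emph{Step 4: conclusion.} Let $T_\ell=K^d\hpi_\ell(\Gamma_{\lambda_\ell})/L$, so that $\|T_\ell\|_r\le AK^d/L$. By \eqref{eq:lip} and the definition of $\Gamma$, we have $Y_\ell(x)\le T_\ell e^{-2K|x-\lambda_\ell|}$, and $Y_\ell$ has Lipschitz constant at most $KT_\ell$. So \eqref{eq:localZ} gives $\sn{\xi_\ell}\le C(T_\ell+\E T_\ell)$. Moreover $\xi_\ell=Y_\ell-\E Y_\ell+P\xi_\ell$, and $P\xi_\ell$ has Lipschitz constant at most $2K\sn{\xi_\ell}$, by \eqref{eq:P} and \eqref{eq:lip}. Hence
\begin{equation*}
  \big\|\,|\xi_\ell|_{1,K}\big\|_r\le CK^d/L .
\end{equation*}
In Theorem~\ref{thm:finite} we thus have $\tau^2\le CK^{2d}/L$. For $\Lambda^e=\Lambda$, Lemma~\ref{lem:chain} allows $\beta^2\le CK^{2d}\log(2K)/L$. For a single point, Lemma~\ref{lem:rio} allows $\beta^2\le CK^{2d}/L$. Both claims follow from \eqref{eq:tail}.
\end{proof}

Example~\ref{ex:gauss} [Appendix] verifies the conditions for Gaussian windows of width $h$, with $K\asymp1/h$ and any $r$. It includes a case in which the spectral gap is $O(e^{-2/h})$. For such models, of order $h^{-2d}\log(1/h)/t^2$ independent draws give uniform relative accuracy $t$ with high probability. They may be taken at distinct sites or shared among of order $h^{-d}$ windows, and the matrix need not be sparsified. For that number of windows, the sample size condition in Corollary~3.4 of \citet{lsw} is at least of order $h^{-4d}/t^2$ in total. That paper also treats expectations of observables and the bias and cost of the local samplers, which we do not.

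The power of $K$ in Theorem~\ref{thm:gapfree} is the correct one. The following is proved in Appendix~\ref{app:lower}.

\begin{proposition}
\label{prop:lower}
For all $d\ge1$ and $r\ge2$ there are constants $A$ and $c>0$ with the following property. For arbitrarily large $K$, there are a model and a grid satisfying (Fill), (Score) and (Local) such that, when $L$ independent draws are divided equally among the grid points,
\begin{equation*}
  \max_jL\,\sigma^2(\lambda_j)\ge c\,(K/\log K)^{2d}.
\end{equation*}
\end{proposition}

On a fixed grid, $L\sigma^2(\lambda_j)$ does not depend on $L$ and is the variance of the Gaussian limit of $\sqrt L(\rho(\lambda_j)-1)$. So Theorem~\ref{thm:gapfree} becomes false if $K^d$ is replaced by a smaller power of $K$.

\section{Discussion}

Refining the grid requires no more of the model than keeping it fixed: (SupInt) gives consistency uniformly over all grids. Under local conditions, the number of draws needed depends polynomially on the resolution $K$, however small the spectral gap of the Gibbs sampler may be. This supports the recommendation of PSW to spread the sampling effort over a fine grid.

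Several questions remain. Theorem~\ref{thm:gapfree} and Proposition~\ref{prop:lower} differ by a power of $\log K$, and the lower bound concerns this estimator only. We have shown that two moments are needed for the almost sure statement of Theorem~\ref{thm:cons}(c), but not that they are needed for convergence in mean. When (Local) fails, Theorem~\ref{thm:finite} still applies, but $\tau$ and $\beta$ must be bounded by other means. Finally, the proofs use blocks that are independent and have the correct marginal laws. Burn-in bias, warm starts and replica exchange are not covered.

\appendix

\section{Appendix on examples}

\begin{example}[Gaussian windows]
\label{ex:gauss}
Let $q_\lambda(\theta)=q_0(\theta)\exp\{-|s(\theta)-\lambda|^2/(2h^2)\}$ on $\Lambda=[0,1]^d$. Suppose that the statistic $s$ maps the measure $q_0(\theta)\dd\theta$ to $e^{-V(s)}\dd s$ on $\R^d$, where $V$ is locally Lipschitz and
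\begin{equation*}
  |\nabla V(s)|\le b(1+|s|)/h\quad\text{almost everywhere},\qquad b\ge1,\quad h\le1/(2b).
\end{equation*}
We show that (SupInt) holds, that $z\asymp h^de^{-V}$ on $\Lambda$, and that (Score) holds with $K=C_1/h$, where $C_1\ge1$ depends only on $b$ and $d$. We also show that a design satisfying (Fill) with constant $A_0$ satisfies (Local) with a constant depending only on $b$, $d$, $r$ and $A_0$.

Put $t_x=|s-x|/h$. For $\lambda\in\Lambda$, integrating the gradient bound gives $|V(s)-V(\lambda)|\le Ct_\lambda+t_\lambda^2/4$. This yields (SupInt) and $z\asymp h^de^{-V}$. It also shows that under $\pi_\lambda$ the density of $(s-\lambda)/h$ is at most $C\exp(Ct_\lambda-t_\lambda^2/4)$. So each exponential moment of $t_\lambda$ is bounded uniformly in $\lambda$ and $h$. As $|\nabla_\lambda\log q_\lambda|=t_\lambda/h$, (Score) follows.

Let $t_*=\min_{x\in\Lambda}t_x$. The cell containing the minimizer has diameter at most $h$ and $\mu$-mass at least $cK^{-d}$. Keeping only this cell in $S$, and using $t_x^2-t_*^2\ge(t_x-t_*)^2$,
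\begin{equation*}
  k(\theta,x)\le CK^d\exp\{(t_*+1)^2/2-t_x^2/2\}\le CK^d\exp\{t_\lambda-(t_x-t_*)^2/2\}.
\end{equation*}
Moreover $K^{-1}|\nabla_xk|\le t_xk$, $K|x-\lambda|\le C_1(t_\lambda+t_x)$ and $t_x\le t_\lambda+(t_x-t_*)$. Maximizing over $t_x-t_*\ge0$ gives $\Gamma_\lambda\le Ce^{Ct_\lambda}$, which proves (Local).

For a case with a small gap, take $d=1$ and $V(s)=\cos(4\pi s)/h$. By (Local) and \eqref{eq:mass}, a step of $P$ from $\lambda$ crosses $1/2$ with probability at most $Ce^{-2K|\lambda-1/2|}$. By \eqref{eq:lip} and \eqref{eq:mass}, the stationary flow across $1/2$ is then at most $Cu(1/2)/K$, while each side has $\nu$-mass at least $cu(1/4)/K$. Using the indicator of one side as a test function, the spectral gap is at most $Cu(1/2)/u(1/4)\le Ce^{-2/h}$.
\end{example}

\begin{example}[Two moments are needed]
\label{ex:two}
Let $\Lambda=[0,1]$, let $d_\circ$ be the distance modulo one, and for $\theta=(x,w)\in[0,1)\times(0,1/2)$ put
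\begin{equation*}
  q_\lambda(\theta)=8w\,\big\{1+w^{-1}\big(1-d_\circ(\lambda,x)/w\big)_+\big\}.
\end{equation*}
Then $z\equiv2$ and $u\equiv1$, and $w$ has density $8w$ under every $\pi_\lambda$. For $1\le s<2$,
\begin{equation*}
  \int\sup_L\frac{(q^+)^s}{S_L^{s-1}}\dd\theta\le\int_0^{1/2}8w(1+1/w)^s\dd w<\infty .
\end{equation*}
Take the sites $\lambda_\ell=\ell/L$ with one draw $(x_\ell,w_\ell)$ each, independently for different $L$. We show that almost surely $\sn{\hu_L-1}>1/10$ for infinitely many $L$.

The event $E_\ell=\{w_\ell<1/(2L),\ d_\circ(\lambda_\ell,x_\ell)<w_\ell/2\}$ has probability between $3/(8L^2)$ and $1/L^2$. On it, the second term in the braces exceeds $L$ at $\lambda_\ell$ and vanishes at the other sites, so $\hbF_{\ell\ell}\ge1/2$. The event $E'_\ell=\{\sum_{j\ne\ell}\hbF_{j\ell}\ge2/3\}$ is independent of $E_\ell$. We have $\sum_j\E\hbF_{j\ell}=1$, because $u\equiv1$, and $\hbF_{j\ell}\le\min\{1,(1+1/w_j)/L\}$, where $1/w_j$ is integrable. So the sum defining $E'_\ell$ has mean $1-O(1/L)$ and variance at most $\E\min\{L,(1+1/w_1)^2/L\}$, which tends to $0$ by dominated convergence. Hence $\P(E'_\ell)\to1$ uniformly in $\ell$.

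On $E_\ell\cap E'_\ell$ we cannot have $\sn{\hu_L-1}\le1/10$. Otherwise, in the identity $\hbu_\ell(1-\hbF_{\ell\ell})=\sum_{j\ne\ell}\hbu_j\hbF_{j\ell}$, the left side would be at most $0.55$ and the right side at least $0.6$. By Bonferroni's inequality, for large $L$,
\begin{equation*}
  \P(\sn{\hu_L-1}>1/10)\ge\sum_\ell\P(E_\ell)\P(E'_\ell)-\sum_{j<\ell}\P(E_j)\P(E_\ell)\ge c/L .
\end{equation*}
The second Borel--Cantelli lemma gives the claim.
\end{example}

\section{Appendix for the lower bound}
\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We make the marginal likelihood concentrate on a ridge that winds through the whole cube. Let $h$ be small, and put $n=\lfloor1/(80dh\log(1/h))\rfloor$ and $w=1/n$. Partition $\Lambda$ into $n^d$ boxes of side $w$, numbered so that consecutive boxes share a face. Let $\mathcal C$ be the polygonal line through their centres in this order. We use Example~\ref{ex:gauss} with $V=\dist(\cdot,\mathcal C)/h$ and $b=1$, and with one grid point at the centre of each cell. The three conditions then hold, with $K=C_1/h$ and $A$ independent of $h$. As in Remark~\ref{rem:repeat}, we repeat the sites so that $N_\ell=1$. Write $\ip{\cdot}{\cdot}$ for the inner product of $L^2(\nu)$, and $\nu_\ell=u(\lambda_\ell)/L$.

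We have $u\asymp e^{-V}/\mu(e^{-V})$. The integral of $e^{-V}$ over each box, with respect to $\mu$, is of order $wh^{d-1}$: the box contains a piece of $\mathcal C$ of length at least $w/2$, and only a bounded number of segments of $\mathcal C$ can be nearest to its points. So every box has $\nu$-mass of order $w^d$. Let $\phi$ equal $iw^d$ on the $i$th box, less the constant that makes $\nu(\phi)=0$. Then $\osc\phi\le1$ and $\ip\phi\phi\ge c$.

Let $\Lambda_0=\{\lambda\in\Lambda:\dist(\lambda,\mathcal C)\le w/8\}$. Outside $\Lambda_0$ we have $e^{-V}\le h^{10d}$, while $\mu(e^{-V})\ge ch^d$. Hence $\nu(\Lambda\setminus\Lambda_0)\le Ch^{9d}$. If $\lambda\in\Lambda_0$ and $|x-\lambda|\le w/8$, then $x$ and $\lambda$ lie in the same box or in consecutive boxes. For $\lambda\in\Lambda_0$, \eqref{eq:mass} therefore gives $|\bar\phi(\theta)-\phi(\lambda)|\le w^d+C\Gamma_\lambda(\theta)e^{-Kw/4}$. As $e^{-Kw/4}\le h^{20d}$,
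\begin{equation}
  \label{eq:ridge}
  \int\{\bar\phi-\phi(\lambda)\}^2\pi_\lambda\dd\theta\le Cw^{2d},\qquad\lambda\in\Lambda_0 .
\end{equation}
In particular $|P\phi-\phi|\le Cw^d$ on $\Lambda_0$, and so $\ip{\phi}{P\phi}\ge c$ for small $h$.

Let $g=Z\phi$. We claim that $\sn g\le Ch^{-2d}$. Apply \eqref{eq:decomp} to $\phi$, with $B_0$ a cell that meets $\mathcal C$. From any cell $B$, move straight to a nearest point of $\mathcal C$ and then along $\mathcal C$ to $B_0$. Since $V$ does not increase on the way, erasing loops gives a chain of at most $m^d$ neighbouring cells, each of $\nu$-mass at least $c\nu(B)$. By \eqref{eq:small}, $\sn{Z(e_B-e_{B_0})}\le Cm^d/\nu(B)$. Summing over the $m^d$ cells proves the claim.

The operator $Z$ is self-adjoint in $L^2(\nu)$, and $\ip{g}{Y_\ell}=\nu_\ell\,\bar g(\theta_\ell)$. With $\sigma_*^2=\max_j\sigma^2(\lambda_j)$, it follows that
\begin{equation}
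  \label{eq:varlower}
  \sum_\ell\nu_\ell^2\Var\bar g(\theta_\ell)=\Var\ip\phi\Xi\le\sigma_*^2 .
\end{equation}
On the other hand,
\begin{equation*}
  \sum_\ell\nu_\ell\Cov\big(\bar g(\theta_\ell),\bar\phi(\theta_\ell)\big)
  =\int\bar g\,\bar\phi\,\pi_\nu\dd\theta-\ip{Pg}{P\phi}
  =\ip{g-Pg}{P\phi}=\ip{\phi}{P\phi}\ge c .
\end{equation*}
The sites outside $\Lambda_0$ contribute at most $\sn g\,\nu(\Lambda\setminus\Lambda_0)\le Ch^{7d}$ to the left side. By Cauchy--Schwarz, \eqref{eq:ridge} and \eqref{eq:varlower}, the others contribute at most $C\sigma_*w^d\sqrt L$. So $L\sigma_*^2\ge cw^{-2d}$ for small $h$. This is the assertion, because $w\asymp(\log K)/K$.
\end{proof}

\section{Technical lemmas}

\begin{lemma}[Moments of orthogonal expansions]
\label{lem:rio}
Let $r\ge2$ and let $\zeta_1,\dots,\zeta_L$ be independent. For each $J\subset\{1,\dots,L\}$, let $X_J\in L^r$ be a function of $(\zeta_\ell)_{\ell\in J}$ that integrates to zero in each of these variables. Then
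\begin{equation*}
  \Big\|\sum_JX_J\Big\|_r^2\le\sum_J(r-1)^{|J|}\|X_J\|_r^2 .
\end{equation*}
\end{lemma}

\begin{proof}
If $\E[X'|X]=0$, then $\|X+X'\|_r^2\le\|X\|_r^2+(r-1)\|X'\|_r^2$ \citep{rio}; for $r=2$ this is orthogonality. Given any subsum and any index $\ell$, we may take for $X'$ its terms with $\ell\in J$ and for $X$ the rest. Splitting in this way for $\ell=1,\dots,L$ in turn gives the claim.
\end{proof}

The next lemma is the standard chaining bound behind the central limit theorem of \citet{jain}, with the dependence on $K$ made explicit.

\begin{lemma}[Sums of H\"older functions]
\label{lem:chain}
Let $g_\ell$ be independent centred random elements of $C(\Lambda)$, let $r\ge2$, and put $v^2=\sum_\ell\|\,|g_\ell|_{\alpha,K}\|_r^2$. Then $\|\sn{\sum_\ell g_\ell}\|_r\le Cv\sqrt{\log(2K)}$. If $K=1$ and $\delta\le1$, then also $\E\,\omega_\delta(\sum_\ell g_\ell)\le Cv\delta^{\alpha/2}$. The constant depends only on $r$, $\alpha$, $d$ and the diameter of $\Lambda$.
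\end{lemma}

\begin{proof}
By symmetrization, at the cost of a factor $2$ we may multiply the $g_\ell$ by independent random signs. Condition on the $g_\ell$ and put $T^2=\sum_\ell|g_\ell|_{\alpha,K}^2$, so that $\|T\|_r\le v$. By Hoeffding's inequality, the signed sum is sub-Gaussian with scale $T$ at each point. It also has sub-Gaussian increments for the metric $T\min\{2,(K|\lambda-\lambda'|)^\alpha\}$. For $\varepsilon\le2$, $\Lambda$ is covered by $(CK\varepsilon^{-1/\alpha})^d$ balls of radius $T\varepsilon$ in this metric. By Dudley's entropy bound \citep[Section~2.2]{vdvw}, the largest increment over distances at most $T\varepsilon_0$ has conditional $L^r$ norm at most
\begin{equation*}
  CT\int_0^{\varepsilon_0}\sqrt{\log(CK\varepsilon^{-1/\alpha})}\dd\varepsilon .
\end{equation*}
Take $\varepsilon_0=2$ for the first claim and $\varepsilon_0=\delta^\alpha$ for the second.
\end{proof}

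\begin{lemma}[Maximal inequality for nested designs]
\label{lem:max}
For a nested sequence and an integrable $\phi\ge0$, let $Q_L=\sum_{\ell\le L}q_{\lambda_\ell}$ and $U_L=\sum_{\ell\le L}\phi(\theta_\ell)/Q_L(\theta_\ell)$. Then, for $s>0$,
\begin{equation*}
  \P\Big(\sup_LU_L>s\Big)\le\frac4{sz^-}\int\phi\dd\theta .
\end{equation*}
\end{lemma}

\begin{proof}
Extend each $\theta_\ell$ to an infinite independent sample from $\pi_{\lambda_\ell}$, with $\theta_\ell$ as its first term. Keep the first $n_\ell$ terms, where the $n_\ell$ are Poisson variables with means $z(\lambda_\ell)/z^-\ge1$, independent of each other and of the samples. This produces independent Poisson processes $\mathcal N_\ell$ with intensities $q_{\lambda_\ell}/z^-$. Let
\begin{equation*}
  U'_L=\sum_{\ell\le L}\int\frac{\phi}{Q_L}\dd\mathcal N_\ell,\qquad
  \mathcal F_L=\sigma(\mathcal N_1+\dots+\mathcal N_L,\ \mathcal N_{L+1},\ \mathcal N_{L+2},\dots).
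\end{equation*}
Given $\mathcal F_L$, a point $\theta$ of $\mathcal N_1+\dots+\mathcal N_L$ comes from one of the first $L-1$ processes with probability $Q_{L-1}(\theta)/Q_L(\theta)$. Hence $\E[U'_{L-1}|\mathcal F_L]=U'_L$. So $U'_L$ is a nonnegative reverse martingale with mean $\int\phi\dd\theta/z^-$, and Doob's inequality gives $\P(\sup_LU'_L>s/2)\le2\int\phi\dd\theta/(sz^-)$.

Now condition on $\theta_1,\theta_2,\dots$, and suppose that $U_L>s$ for some $L$. For this $L$, the sum $U'_L$ contains the $\ell$th term of $U_L$ whenever $n_\ell\ge1$. These events are independent and have probability greater than $1/2$. A subsum chosen by fair coins is symmetric about $U_L/2$, so $U'_L>s/2$ with conditional probability at least $1/2$. Thus $\P(\sup_LU_L>s)\le2\,\P(\sup_LU'_L>s/2)$.
\end{proof}

\begin{lemma}[Comparison of assumptions]
\label{lem:psw}
Let $\Lambda=[0,1]$ and $\lambda_\ell=\ell/L$. The conditions (SupCond), (Sup8Int) and (Lip8Int) of Theorem~5 of PSW imply (Hol2) with $\alpha=1$, once finitely many $L$ are discarded. They also imply $\sn{u_L-z/\int z}=O(1/L)$.
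\end{lemma}

\begin{proof}
Here $S_\infty=\int_0^1q_\lambda\dd\lambda$. Condition (SupCond) states that $\sup_\lambda\int(H/S_\infty)^8\pi_\lambda\dd\theta<\infty$. Multiplying by $z(\lambda)$ and integrating in $\lambda$ gives the first bound below. The other two conditions together amount to the second, for some $L_0$:
\begin{equation*}
  \int\frac{H^8}{S_\infty^7}\dd\theta<\infty,\qquad\sup_{L\ge L_0}\int\frac{H^8}{(LS_L)^7}\dd\theta<\infty .
\end{equation*}
The Riemann sum $S_L$ satisfies $|S_L-S_\infty|\le H/(2L)$. So $S_L\ge S_\infty/2$ outside the set $E_L=\{H>LS_\infty\}$, and the first bound gives $\int_{E_L}H\dd\theta\le CL^{-7}$. By H\"older's inequality, for $L\ge L_0$,
\begin{equation*}
  \int_{E_L}\frac{H^2}{S_L}\dd\theta
  \le L\Big(\int\frac{H^8}{(LS_L)^7}\dd\theta\Big)^{1/7}\Big(\int_{E_L}H\dd\theta\Big)^{6/7}\le CL^{-5}.
\end{equation*}
Since $H\ge S_\infty$, we conclude that
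\begin{equation*}
  \int\sup_{L\ge L_0}\frac{H^2}{S_L}\dd\theta\le2\int\frac{H^8}{S_\infty^7}\dd\theta+C\sum_LL^{-5}<\infty .
\end{equation*}
Finally, $|\mu_L(z)-\int z|\le\int H\dd\theta/(2L)$, which gives the last claim.
\end{proof}

\end{document}
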